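# ISOLATED-REFERENCE TRAFFIC: A SHARP DISTRIBUTION-FREE LAW FOR THE SUPPORT DIFFICULTY OF NORMAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The anomaly detector RestoreAD calls a query weakly supported when the references it retrieves rank high in isolation. We ask how often this can happen to a normal query. For independent, identically distributed data under any symmetric dissimilarity, we prove that the most isolated fraction $\delta$ of the references is nearest to at most $\delta(1+\log(1/\delta))$ of normal queries, up to an explicit vanishing term. The bound does not depend on the dimension and is sharp for every $\delta$. It fails under exchangeability alone, and it fails for the second-nearest reference. It turns support difficulty into a valid $p$-value and gives the exact worst-case false-positive cost of pruning isolated references. When difficulty is averaged over $K$ neighbors and several channels, the worst-case tail still has order $\delta\log(1/\delta)$. We find its leading constant exactly for $K\le2$ and within a factor $3/2$ for every $K$.

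## 1 INTRODUCTION

Reference-based anomaly detectors store normal examples and score a query by its distance to them. Because normal behavior is covered unevenly, several methods also inspect the neighborhood of the retrieved example (Breunig et al., 2000; Tax & Duin, 2000). RestoreAD (Anonymous, 2027) converts each reference's nearest-neighbor distance into a percentile and averages the percentiles of the retrieved references. It uses this *support difficulty* to calibrate scores, and its authors stress that legitimate observations can have high difficulty. How often can they, if normal support may be arbitrarily imbalanced?

We call the share of normal queries that retrieve highly isolated references *isolated-reference traffic*. Percentiles are uniform over references, but queries do not retrieve references uniformly. Isolated references tend to own large Voronoi cells, and in high dimension a single hub can attract almost every query (Radovanović et al., 2010; Maurer, 2022). The usual exchangeability argument does not settle the matter either: if the data come in tight pairs, every query retrieves the most isolated reference.

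Independence nevertheless imposes a universal limit, given by

$$\Phi(\delta)=\delta\,\bigl(1+\log(1/\delta)\bigr).$$

For example, the most isolated 1% of a large reference set serves at most about 5.6% of normal queries, in any space.

Our contributions are the following:

- **A sharp law.** We prove a finite-sample bound on isolated-reference traffic and show that $\Phi$ is its exact limiting envelope, already for cosine distance.
- **Testing and pruning.** We obtain a $p$-value from support difficulty alone. We also show that deleting the most isolated 5% of references can raise a 5% false-positive rate (FPR) to about 20%, and no further.
- **Averaged difficulty.** We bound the tail of the full RestoreAD statistic from both sides. The main tool is a structural fact: the neighborhood graph on the region left uncovered by a sample behaves, for the purpose of cuts, like a union of cliques.

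## 2 PROBLEM FORMULATION

### 2.1 Reference-Based Anomaly Detection

Let the references $Y_1,\dots,Y_n$ and a normal query $X$ be independent with common law $\mu$. Each channel $c\in\{1,\dots,C\}$ has a symmetric measurable dissimilarity $d_c\ge0$, such as the cosine distance under a fixed encoder. Channels may be arbitrarily dependent, and no triangle inequality is needed. We omit $c$ when considering one channel.

We assume $\Pr(d(X,Y_1)=d(X,Y_2))=0$, so that distinct pairs of sample points almost surely have distinct dissimilarities. The subscript $(k)$ refers to the $k$-th nearest reference of $X$, and $d_{(k)}=d(X,Y_{(k)})$. The raw score is the mean of $d_{(1)},\dots,d_{(K)}$.

### 2.2 Support Difficulty

The isolation of reference $j$, its rank from the top, and its difficulty are

$$\rho_j=\min_{i\ne j}d(Y_i,Y_j),\qquad R_j=\#\{i:\rho_i\ge\rho_j\},\qquad h_j=1-p_j,\quad p_j=R_j/n .$$

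The value $h_j$ is within $2/n$ of the empirical percentile of $\rho_j$. Following Anonymous (2027, Eqs. 5–6), the support difficulty of the query is

$$\bar h=\frac1{CK}\sum_{c=1}^C\sum_{k=1}^K h^{(c)}_{(k)} .$$

### 2.3 Isolated-Reference Traffic

We study the worst-case tail

$$T_{K,C}(\delta)=\limsup_{n\to\infty}\ \sup\ \Pr(\bar h\ge1-\delta).$$

The supremum is over all spaces, laws and dissimilarities as above. Probabilities include the draw of the references.

Even perfectly balanced support does not make $\bar h$ uniform. For the uniform law on a circle, the rescaled gaps between references are asymptotically independent standard exponentials. Isolation exceeds $t$ with probability $\delta=e^{-2t}$, and the Voronoi cell then has mean length $1+t$. For $K=C=1$ the limiting tail is therefore $\delta(1+\frac12\log(1/\delta))$.

## 3 METHOD

### 3.1 Framework Overview

Let $H$ index $r$ references of largest isolation, and let $\tau$ be the $r$-th largest isolation. A query that retrieves a member of $H$ does so in one of two ways.

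1. It is farther than $\tau$ from every reference. It is then itself an unusually isolated point, which has probability below $r/n$.
2. It lies within $\tau$ of a member of $H$. These balls contain no other reference, and independence makes it unlikely that many heavy balls are all empty.

The two cases produce the terms $\delta$ and $\delta\log(1/\delta)$ of $\Phi$. Upper bounds are proved in Appendix A and lower bounds in Section 4.

### 3.2 The Law of the Nearest Reference

**Theorem 1** (Isolated-reference traffic)**.** *For $n\ge4$ and $1\le r\le n$,*

$$\Pr(R_{(1)}\le r)\le\Phi(r/n)+\frac{8\sqrt r}{n}.\tag{1}$$

*Conversely, fix $K$ and $0<b<\delta<1$. There are laws on spheres, with cosine distance, under which all $K$ retrieved references have difficulty at least $1-\delta$ with probability at least $\Phi(b)-o(1)$. In particular,*

$$T_{1,1}(\delta)=\Phi(\delta)\qquad\text{for every }\delta\in(0,1).$$

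The function $\Phi$ is the distribution function of a product of two independent uniform variables. Thus a normal query's difficulty is asymptotically dominated by one minus such a product.

### 3.3 Testing and Pruning

**Corollary 1** (Validity and pruning cost)**.** *Let $K=C=1$ and $n\ge4$.*

*(i) The statistic $\Phi(p_{(1)})+8\sqrt{p_{(1)}/n}$ is a valid $p$-value for the hypothesis $X\sim\mu$.*

*(ii) Let $r=\lfloor\delta n\rfloor\ge1$ with $\delta<1$. The FPR at threshold $\tau$ is at most $\delta$. After the references in $H$ are deleted, the FPR at that threshold is at most $\Phi(\delta)+8\sqrt{\delta/n}$. The term $\Phi(\delta)$ cannot be reduced.*

High difficulty is therefore statistical evidence against normality, even when the raw score is ignored and however imbalanced $\mu$ may be.

### 3.4 Averaging over Neighbors and Channels

**Theorem 2** (Averaged support difficulty)**.** *Fix $K$ and $C$. As $\delta\to0$,*

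$$(\kappa^--o(1))\,\delta\log\tfrac1\delta\ \le\ T_{K,C}(\delta)\ \le\ (\kappa^++o(1))\,\delta\log\tfrac1\delta,$$

*with the constants in Table 1. More precisely, for $a=K\delta\le1/2$,*

$$T_{1,C}(\delta)\le\Phi(2\delta)+\delta,\tag{2}$$

$$T_{K,C}(\delta)\le\Phi(a)+\tfrac92a\qquad(K\ge2),\tag{3}$$

$$T_{K,1}(\delta)\le\Phi(a/2)+\tfrac14\Phi(a)+\sqrt{a\Phi(a)}+2a\qquad(K\ge2).\tag{4}$$

Table 1: The constants $[\kappa^-,\kappa^+]$. Bold entries are exact.

| | $K=1$ | $K=2$ | $K\ge3$ |
|---|---|---|---|
| $C=1$ | **1** | **3/2** | $[K/2,\ 3K/4]$ |
| $C\ge2$ | **2** | **2** | $[2K/3,\ K]$ |

Although averaging might be expected to suppress extreme values, the worst-case constant grows linearly in $K$. For RestoreAD's choice of $K=3$ on multivariate data, it lies between 2 and 3.

Bounds (2) and (3) also cover RestoreAD's further averaging over query windows. Those windows may overlap, provided each has law $\mu$ and is independent of the references.

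## 4 CONTROLLED CONSTRUCTIONS

### 4.1 Setup

Fix $b\in(0,1)$ and an even integer $Q$, and put $\lambda=\log(1/b)$. A point is a *hub* with probability $n^{-1/2}$. Otherwise it is *ordinary* and falls into one of $\lceil n/\lambda\rceil$ equally likely cells.

In each channel, every point carries a mark $u\in\{1/Q,2/Q,\dots,1\}$ whose law is asymptotically uniform. Each hub also has an independent priority $\pi$, uniform on $\{1,\dots,n^2\}$.

Two points in the same cell have dissimilarity 1. For an ordinary point $x$ and a hub $z$, we use one of two designs:

- **Design A:** $d(x,z)=3-u(x)$ if $u(z)=u(x)$.
- **Design B:** $d(x,z)=2\pi(z)+1-u(x)$.

All remaining pairs have dissimilarity $5n^2$. Appendix A.6 realizes both designs on spheres without ties.

Call an ordinary reference *lone* if no other reference shares its cell. Three facts will be used.

- The number of references in the query's cell converges to Poisson$(\lambda)$. It equals one with limiting probability $b\log(1/b)$ and is at most one with limiting probability $\Phi(b)$.
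- The fraction of references that are lone and have mark at most $u$ converges in probability to $bu$. Indeed, its mean converges to $bu$, and changing one reference changes the count by at most two.
- With probability tending to one, the query is ordinary, there are at most $2\sqrt n$ hubs, and their priorities are distinct. Also, every mark occurs on at least $K$ hubs and on some ordinary reference.

### 4.2 Overall Tightness

**Ranks.** Ordinary references that are not lone have isolation 1. In Design A, a lone reference or hub with mark $u$ has isolation $3-u$, so it has $p\le bu+o_P(1)$.

In Design B, let $\pi^*$ be the smallest priority present. A lone reference with mark $u$ has isolation $2\pi^*+1-u$, and a hub has isolation $2\pi$. Hence lone references again have $p\le bu+o_P(1)$. The hub of priority $\pi^*$ has $p\le b+o_P(1)$, and all other hubs have $p=o_P(1)$.

**Sharpness in Theorem 1 and Corollary 1.** Use Design A with $b<\delta$. A query with at most one reference in its cell retrieves only lone references and hubs. With probability tending to one, all such references have $p\le\delta$. This proves the converse in Theorem 1.

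Pruning deletes all these references, while $\tau=1$. The same queries then become false positives. Letting $b\uparrow\delta$ proves sharpness in Corollary 1.

**Lower bounds in Theorem 2.** Consider a query $X$ with exactly one reference $Y$ in its cell. Up to $o_P(1)$ terms,

$$\text{A:}\quad p_{(1)}\le b\,u(Y),\quad p_{(2)}\le b\,u(X);$$

$$\text{B:}\quad p_{(1)}\le b\,u(Y),\quad p_{(2)}\le b,\quad p_{(3)}=\dots=p_{(K)}=0 .$$

For $C\ge2$, give each point $C$ uniform variables on $[0,1]$ whose average is exactly $1/2$, and round them up to obtain its marks. Such variables are classical (Gaffke & Rüschendorf, 1981). For a uniform $v$, use pairs $(v,1-v)$ and, if $C$ is odd, one triple $(v,\{v+\frac12\},1-\{2v\})$. Braces denote fractional parts.

For $C=1$, divide the cells as evenly as possible into types $i=1,\dots,Q/2$. A point in a cell of type $i$ receives mark $i/Q$ or $(Q+1-i)/Q$ by a fair coin. Then $u(X)+u(Y)\le1+1/Q$ with probability at least $3/4$.

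Table 2 lists the resulting bounds, each up to $1/Q+o_P(1)$.

Table 2: Difficulty of a query with one reference in its cell.

| Case | Design | Bound on $1-\bar h$ | Limiting probability | Let $b$ increase to |
|---|---|---|---|---|
| $K\le2,\ C\ge2$ | A | $b/2$ | $b\log(1/b)$ | $2\delta$ |
| $K=2,\ C=1$ | A | $b/2$ | $\frac34b\log(1/b)$ | $2\delta$ |
| $K\ge3,\ C=1$ | B | $2b/K$ | $b\log(1/b)$ | $K\delta/2$ |
| $K\ge3,\ C\ge2$ | B | $3b/(2K)$ | $b\log(1/b)$ | $2K\delta/3$ |

For each $b$ below the last entry of its row, a sufficiently large $Q$ makes the bound smaller than $\delta$. Together with Theorem 1, this gives every $\kappa^-$ in Table 1.

### 4.3 Assumption Ablation

**Without independence.** Let $n+1$ be even, fix $n+1$ points forming tight, well-separated pairs, and permute them uniformly. The references and query are exchangeable. The query's partner is the only unpaired reference, so $R_{(1)}=1$ always.

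**Beyond the first neighbor.** Take Design B, raise the within-cell dissimilarity to $5n^2$, and let $K\ge2$. With probability tending to one, the query retrieves the $K$ hubs of smallest priority. All but the first have rank at most $2\sqrt n$. No analogue of (1) can therefore hold for $R_{(2)}$.

Deleting the $\lceil2\sqrt n\rceil$ most isolated references leaves at most one hub. The raw score then rises from at most $2n^2+1$ to at least $5n^2/2$. So for $K\ge2$, pruning a vanishing fraction of references can move the FPR at a fixed threshold from $o(1)$ to $1-o(1)$.

## 5 RELATED WORK

**Missing mass and conformal ranks.** The closest results concern the query's distance to the sample. Nearest-neighbor ranks control false alarms (Vovk et al., 2005; Zhao & Saligrama, 2009), and Lemma 1 below is that standard argument. Maurer (2022) and Chatterjee et al. (2025) show that the fraction of isolated sample points estimates the uncovered mass in any metric space, extending Good (1953). Feldman et al. (2026) and Nakul et al. (2026) study broader problems of estimating such probabilities. The uncovered mass accounts for the term $\delta$ in $\Phi$. Our bounds concern the whole Voronoi mass of the isolated references, at a threshold chosen from the same sample. Our use of hubs is related to Maurer's example of a rare point close to all others.

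**Voronoi cells and pruning.** Stone's (1977) cone argument limits the traffic to any reference, with constants exponential in the dimension. Devroye et al. (2017) obtain a limit law for the mass of a fixed point's Voronoi cell under a Euclidean density. Theorem 1 needs neither a dimension bound nor a density, and it applies to cells selected for being extreme. Filtering a memory bank by outlier scores is used in practice against contamination (Jiang et al., 2022). Corollary 1 quantifies the cost of the simplest such filter on clean data.

**Proof ideas.** The tail bound in Lemma 2 is the tolerance-region argument of Wilks (1941). Summing it over subsets resembles sample compression (Littlestone & Warmuth, 1986). The convexity step for averaged $p$-values follows Rüschendorf (1982) and Meng (1994). Measuring departure from a union of cliques by induced paths is familiar from correlation clustering (Bansal et al., 2004).

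## 6 CONCLUSION

Support imbalance can send normal queries to isolated references more often than their percentiles suggest, but only by a logarithmic factor under independent sampling. For the nearest reference, the exact envelope is $\delta(1+\log(1/\delta))$. The same order governs RestoreAD's averaged statistic, even though later neighbors obey no such law on their own.

## A PROOFS AND ADDITIONAL THEORETICAL ANALYSIS

Set $\Phi(0)=0$. The function $\Phi$ is continuous, increasing and concave on $[0,1]$, and

$$\int_0^a\Phi(u)\,du=\tfrac a2\Phi(a)+\tfrac{a^2}4.\tag{5}$$

### A.1 Far Queries and Empty Regions

**Lemma 1** (Far queries)**.** *The isolation rank of $X$ among $X,Y_1,\dots,Y_n$ is at most $r$ with probability at most $r/(n+1)$. Consequently $\Pr(d_{(1)}>\tau)\le r/(n+1)$.*

*Proof.* In any configuration, at most $r$ points have rank at most $r$. Exchangeability gives the first claim. Adding $X$ does not increase the isolation of any reference, and at most $r-1$ references have isolation above $\tau$. So $d_{(1)}>\tau$ gives $X$ rank at most $r$. □

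For a set $S$ of $s$ indices with $1\le s<n$, define

$$g_S(x)=\min_{j\in S}d(x,Y_j),\qquad V_S=\mu\Bigl\{x:\ g_S(x)<\min_{i\notin S}g_S(Y_i)\Bigr\}.$$

In particular, $V_{\{j\}}$ is the mass of the open ball of radius $\rho_j$ about $Y_j$.

**Lemma 2** (Selected empty regions)**.** *Let $J$ be any set of $r\ge s$ indices chosen from the data. Then*

$$\mathbb E\sum_{S\subseteq J,\ |S|=s}V_S\le\frac{\binom rs}{n-s}\left(1+\log\frac{\binom ns}{\binom rs}\right).$$

*Proof.* Fix $S$ and condition on $(Y_j)_{j\in S}$. For $i\notin S$, the variables $\mu\{x:g_S(x)<g_S(Y_i)\}$ are independent and stochastically no larger than uniform variables. Their minimum is $V_S$, so $\Pr(V_S>v)\le e^{-(n-s)v}$. Writing $w_S=\Pr(S\subseteq J)$, we get

$$\mathbb E[V_S;\,S\subseteq J]\le\int_0^\infty\min\{w_S,e^{-(n-s)v}\}\,dv=\frac{\Phi(w_S)}{n-s}.$$

The $\binom ns$ numbers $w_S$ sum to $\binom rs$. Summing over $S$ and using concavity of $\Phi$ proves the lemma. □

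### A.2 Proof of Theorem 1 and Corollary 1

*Proof.* Let $G$ be the union of the open balls of radius $\tau$ about the references in $H$. We show that

$$\Pr(d_{(1)}>\tau)+\mathbb E\,\mu(G)\le\Phi(r/n)+8\sqrt r/n.\tag{6}$$

Put $s=\lfloor\sqrt r\rfloor$. If $S\subseteq H$, then $g_S(Y_i)\ge\tau$ for every $i\notin S$. Hence $V_S$ is at least the mass of the union of the $\tau$-balls indexed by $S$. Each point of $G$ lies in that union for at least a fraction $s/r$ of the $s$-subsets of $H$. Lemma 2 therefore gives

$$\mathbb E\,\mu(G)\le\frac r{s(n-s)}\left(1+\log\frac{\binom ns}{\binom rs}\right).$$

Since $r\ge s^2$,

$$\log\frac{\binom ns}{\binom rs}=\sum_{i=0}^{s-1}\log\frac{n-i}{r-i}\le s\log\frac nr+\frac{s(s-1)}{2(r-s+1)}\le s\log\frac nr+\frac12 .$$

By Lemma 1, the left side of (6) is thus at most

$$\frac n{n-s}\,\Phi(r/n)+\frac{3r}{2s(n-s)}.$$

Now (6) follows from $\Phi\le1$, $\sqrt r/2\le s\le\sqrt r$, and $n-s\ge n/2$.

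If $R_{(1)}\le r$, the nearest reference belongs to $H$. Almost surely, either $d_{(1)}>\tau$ or $X\in G$. This proves (1). Corollary 1(i) follows because the right side of (1) increases with $r$.

The FPR before pruning is bounded by Lemma 1. A false positive after pruning almost surely has $d_{(1)}>\tau$ or $X\in G$, so (6) gives Corollary 1(ii). Sharpness was shown in Section 4.2. □

### A.3 Exchanging the Query and Its Nearest Reference

From here on, $\delta$ is fixed, and $o(1)$ terms vanish as $n\to\infty$ uniformly in $\mu$ and $d$. Work in one channel and write $Y=Y_{(1)}$. Define

$$\mathcal E=\{d_{(1)}<\rho_{(1)}\},\qquad N_u=\#\{j:\ p_j\le u,\ d(X,Y_j)<\rho_j\}.$$

On $\mathcal E$, the points $X$ and $Y$ are each other's nearest neighbors. Apply Lemma 1, and Lemma 2 with $s=1$, at $r=\lfloor un\rfloor$. For all $u\in[0,1]$ they give

$$\Pr(\mathcal E^c,\ p_{(1)}\le u)\le u,\qquad \Pr(\mathcal E,\ p_{(1)}\le u)\le\mathbb EN_u\le\tfrac n{n-1}\Phi(u).\tag{7}$$

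Let $\omega$ be the set of references other than $Y$, and let $\rho_z^\omega$ denote isolation within $\omega$. Put

$$f(x)=\min_{z\in\omega}d(x,z),\qquad q(x)=\frac{1+\#\{z\in\omega:\rho^\omega_z\ge f(x)\}}n .$$

Summing over the possible indices of $Y$ shows that, for every measurable $F\ge0$,

$$\mathbb E[F(X,Y,\omega);\mathcal E]=n\,\mathbb E\iint F(x,y,\omega)\,\mathbf 1\{d(x,y)<\min(f(x),f(y))\}\,d\mu(x)\,d\mu(y).\tag{8}$$

On the right, $\omega$ is an i.i.d. sample of size $n-1$. In particular, $X$ and $Y$ may be exchanged on $\mathcal E$.

Let $I$ count the references whose nearest other reference is $Y$. We claim that

$$q(Y)=p_{(1)},\qquad\text{and}\qquad d_{(2)}>\rho_{(2)}\ \Longrightarrow\ q(X)\le p_{(2)}+I/n.\tag{9}$$

For the first statement, $\rho_z=\min\{\rho_z^\omega,d(z,Y)\}$ and $d(z,Y)\ge f(Y)=\rho_{(1)}$. Hence $\rho_z\ge f(Y)$ exactly when $\rho^\omega_z\ge f(Y)$.

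For the second, note that $f(X)=d_{(2)}$. A point $z$ counted in $q(X)$ either has $Y$ as its nearest reference or satisfies $\rho_z=\rho_z^\omega>\rho_{(2)}$. There are at most $I+R_{(2)}-1$ such points.

The term $I/n$ is negligible on $\mathcal E$. Let $I_j$ be the corresponding count for reference $j$, so that $\sum_jI_j=n$. Lemma 2 with $r=s=1$ yields

$$\mathbb E[I;\mathcal E]\le\mathbb E\sum_jI_jV_{\{j\}}\le n\,\mathbb E\max_jV_{\{j\}}\le2(1+\log n).$$

By Markov's inequality,

$$\Pr(\mathcal E,\ I>\sqrt n)=o(1).\tag{10}$$

### A.4 Proof of Bounds (2) and (3)

*Proof.* Let $K=1$. Convexity of the positive part gives

$$\delta\,\mathbf 1\{\bar h\ge1-\delta\}\le\frac1C\sum_c\bigl(2\delta-p^{(c)}_{(1)}\bigr)_+ .$$

By Theorem 1, each summand has expectation at most $\int_0^{2\delta}\Phi+o(1)$. Equation (5) gives (2).

Let $K\ge2$ and $a=K\delta$. Dropping the neighbors beyond the second and using convexity again,

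$$a\,\mathbf 1\{\bar h\ge1-\delta\}\le\frac1C\sum_c\bigl(2a-p^{(c)}_{(1)}-p^{(c)}_{(2)}\bigr)_+ .\tag{11}$$

In one channel, the summand is at most $\int_0^aW_u\,du$, where

$$W_u=\mathbf 1\{p_{(1)}\le u\}+\mathbf 1\{p_{(2)}\le u,\ p_{(1)}\le2a\}.$$

By (7), $\mathbb E[W_u;\mathcal E^c]\le4a$.

On $\mathcal E$, the first indicator is counted by $N_u$. If $d_{(2)}<\rho_{(2)}$, the second is also counted by $N_u$, through a different reference. Otherwise (9) applies. Hence, on $\mathcal E\cap\{I\le\sqrt n\}$,

$$W_u\le N_u+\mathbf 1\{q(X)\le u+n^{-1/2}\}.$$

By (8) and (9), $\Pr(\mathcal E,\ q(X)\le v)=\Pr(\mathcal E,\ p_{(1)}\le v)$ for every $v$. Equations (7) and (10) now give

$$\mathbb EW_u\le2\Phi(u)+4a+o(1)$$

uniformly in $u\le a$. By (5), the integral of this bound is $a\Phi(a)+\frac92a^2+o(1)$. Substituting in (11) proves (3).

Only the marginal law of each summand was used, so both arguments permit further averaging over query windows. □

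### A.5 Cuts in the Uncovered Region and Proof of Bound (4)

Consider a symmetric measurable relation $\sim$ on a measurable set $U$, and a measurable subset $A\subseteq U$. With all points ranging over $U$, define

$$\mathrm{edge}=\mu^2\{x\sim y\},\qquad \mathrm{cut}=\mu^2\{x\sim y,\ x\in A,\ y\notin A\},$$

$$\mathrm{path}=\mu^3\{x\sim y,\ y\sim z,\ x\not\sim z\}.$$

A disjoint union of cliques has $\mathrm{path}=0$ and $\mathrm{cut}\le\mathrm{edge}/4$. The next lemma is a stable form of this fact.

**Lemma 3** (Cuts and induced paths)**.** $\ \mathrm{cut}\le\frac14\,\mathrm{edge}+\sqrt{\mu(U)\,\mathrm{path}/2}$.

*Proof.* Let $\sigma=1$ on $A$ and $\sigma=-1$ on $U\setminus A$. Let $\Gamma_x$ be the set of neighbors of $x$, with mass $m(x)$. Points with $m(x)=0$ carry no edge mass and can be ignored.

Let $\psi(x)$ be the mean of $\sigma$ over $\Gamma_x$, and let $\Delta(x,y)=\mu(\Gamma_x\triangle\Gamma_y)$. The normalized indicators of $\Gamma_x$ and $\Gamma_y$ differ in $L^1$ by at most $2\Delta(x,y)/m(x)$. Therefore

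$$|\psi(x)-\psi(y)|\le2\min\{1,\Delta(x,y)/m(x)\}\le2\sqrt{\Delta(x,y)/m(x)}.$$

With all double integrals taken over $x\sim y$,

$$\mathrm{edge}-4\,\mathrm{cut}=\iint\sigma(x)\sigma(y)=\iint\psi(y)\sigma(y),$$

$$\iint\psi(x)\sigma(y)=\int m\,\psi^2\,d\mu\ge0 .$$

Subtracting gives $4\,\mathrm{cut}-\mathrm{edge}\le\iint|\psi(x)-\psi(y)|$. We have $\iint\Delta=2\,\mathrm{path}$ and $\iint1/m(x)\le\mu(U)$. By Cauchy–Schwarz, the right side is at most $2\sqrt{2\,\mathrm{path}\,\mu(U)}$. □

*Proof of (4).* The event $\bar h\ge1-\delta$ implies $p_{(1)}+p_{(2)}\le a$. Take $n$ large, and set $r=\lfloor an\rfloor$ and $a'=a/2+n^{-1/2}$. Let $t$ be the $r$-th largest isolation within $\omega$, and define

$$U=\{f>t\}=\{q\le a\},\qquad A=\{q\le a'\},\qquad x\sim y\iff d(x,y)\le t .$$

**Reduction to a cut.** We discard four events:

- $\mathcal E^c\cap\{p_{(1)}\le a\}$ has probability at most $a$, by (7).
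- $\{N_{a'}\ge1\}$ has probability at most $\Phi(a/2)+o(1)$, by (7).
- $\mathcal E\cap\{I>\sqrt n\}$ has probability $o(1)$, by (10).
- $\{d_{(1)}>t\}$ has probability at most $a+o(1)$, by Lemma 1. On this event, only $X$, $Y$ and at most $r-1$ points of $\omega$ can be as isolated as $X$.

Suppose none of these occurs and $p_{(1)}+p_{(2)}\le a$. Then $\mathcal E$ holds, and $N_{a'}=0$ forces $p_{(1)}>a'$. Hence $p_{(2)}<a/2$, and $N_{a'}=0$ also forces $d_{(2)}>\rho_{(2)}$.

By (9), $X\in A$ and $Y\in U\setminus A$. Moreover $X\sim Y$. By (8), this outcome has probability at most $n\,\mathbb E\,\mathrm{cut}$, where $\omega$ is now an i.i.d. sample of size $n-1$.

**Vertices and edges.** Lemma 1, applied to $\omega$, gives $\mathbb E\mu(U)\le a$. Equations (7)–(9) give

$$n\,\mathbb E\,\mathrm{edge}\le\Pr(\mathcal E,\ p_{(1)}\le a)\le\Phi(a)+o(1).$$

**Induced paths.** Draw $x,y,z$ independently from $\mu$, and suppose they lie in $U$ with $x\sim y\sim z$ and $x\not\sim z$. Regard $y$ as a query against the $n+1$ references $\omega\cup\{x,z\}$. Its two nearest references are $x$ and $z$. Both have isolation above $t$, so both have rank at most $r+1$.

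There are $\binom{n+1}2$ choices of the two references that play the roles of $x$ and $z$. The resulting events are equally likely. They are disjoint, because the query determines its two nearest references. Theorem 1, applied with $n+1$ references, gives

$$\binom{n+1}2\,\mathbb E\,\mathrm{path}\le\Phi(a)+o(1).$$

**Conclusion.** Lemma 3 and Cauchy–Schwarz now yield

$$n\,\mathbb E\,\mathrm{cut}\le\tfrac14\Phi(a)+\sqrt{a\Phi(a)}+o(1).$$

Adding the four discarded probabilities proves (4). Expanding (1)–(4) as $\delta\to0$ gives every $\kappa^+$ in Table 1. □

### A.6 Realization by Cosine Distance

For each $n$, the designs of Section 4 have finitely many point types. Split each type into $n^3$ equally likely atoms. The $n+1$ sample points then occupy distinct atoms with probability $1-O(1/n)$.

In each channel, let $D$ be the matrix of prescribed dissimilarities between distinct atoms, with zero diagonal. For small $\varepsilon>0$, the matrix $\mathrm{Id}-\varepsilon D$ is positive definite with unit diagonal. It is therefore the Gram matrix of unit vectors, and distinct atoms have cosine distance $1+\varepsilon D_{xy}$. This increasing affine change preserves all comparisons of distances and of raw scores.

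Finally, replace each vector by the uniform law on a sufficiently small cap around it. This removes ties between distinct pairs and preserves the finitely many strict inequalities. It cannot increase any $R_j$, so every bound in Section 4 remains valid.

## B LIMITATIONS AND FUTURE WORK

Our results concern RestoreAD's statistic with a fixed encoder and independently sampled references. The implemented system selects overlapping windows by clustering, which our theorems do not cover. The guarantees average over the reference draw and over normal regimes, and they make no claim about detection power.

The constructions use a dimension that grows with $n$, although the circle already exhibits the logarithmic factor. For $K\ge3$, we have determined the leading constant only within a factor $3/2$. Closing that gap and allowing temporal dependence remain open.
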